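# Multipattern Risk-Averse Markov Decision Processes Are Easier to Learn than Linear Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multipattern Markov decision process, the transition risk of every value function is linear in $d$ known features. We show that this assumption places algebraic constraints on the transition probabilities, and that a learner can exploit them. For every risk-averse mini-batch mapping with a concave profile, which covers the standard examples, we prove a high-probability regret bound whose leading term is $\widetilde{\mathcal O}(d^{3/4}\sqrt K)$ for $K$ episodes and a fixed horizon. The previous bound is $\widetilde{\mathcal O}(d^{3/2}\sqrt K)$, and in the risk-neutral case no method can improve on $d\sqrt K$. For atomless kernels and a mapping of degree $N$, the exponent of $d$ drops to $\frac12+\frac1{2N}$, against a lower bound of $\frac12$. We also prove that an atomless multipattern model with a nonpolynomial mapping, such as the Average Value at Risk, has at most $d$ distinct transition laws at each stage.

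## 1 Introduction

Let a Markov decision process (MDP) with horizon $H\ge2$ have a standard Borel state space $\mathbb X$, possibly finite, and a finite action space $\mathbb A$. At stage $h\in[1:H]=\{1,\dots,H\}$, the pair $z=(x,a)$ incurs a deterministic cost $r_h(z)\in[0,1]$. If $h<H$, the next state has the law $P_h(z)$. Policies are evaluated by a Markov risk measure [18].

Ruszczyński and Zhang [19] proposed two devices for learning in this setting. A *mini-batch* mapping makes the transition risk the expectation of a function of $N$ independent next states. The *multipattern* assumption makes that risk linear in $d$ features of $z$. They presented multipattern models as a generalization of linear MDPs and proved a regret bound of $\widetilde{\mathcal O}(d^{3/2}HN^{H-1}\sqrt K)$.

We ask which kernels satisfy the multipattern assumption for a given risk-averse mapping, and whether they are as hard to learn as linear MDPs. Risk is nonlinear in the kernel, so requiring it to be linear in the features is a strong restriction. We find that the restriction lowers the minimax regret by a power of $d$.

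Two obstacles stand in the way. First, least squares does not see the restriction. We replace it by a confidence band built from polynomially weighted prediction errors, which is the main new tool of the paper. Second, the band applies to a fixed event, while value functions change during learning. We handle this with a reference value function.

For risk-neutral linear MDPs, the bound of Jin et al. [12] is proportional to $d^{3/2}$. The minimax rate $d\sqrt{H^3K}$ was attained, up to logarithms, in [3, 11]; the lower bound comes from [24]. Tabular regret bounds for nested risk measures appear in [7, 14, 21]. For linear mixture models with the nested Average Value at Risk, Chen et al. [5] obtained upper and lower bounds that are both linear in $d$.

Mini-batch risk forms originate in [6] and were combined with deep $Q$-learning in [15]. Our structural theorem is similar in spirit to the result of Rowland et al. [17] that finite Bellman-closed families of expected-value statistics are spanned by moments. We know of no earlier regret bound for multipattern models that is sublinear in $d$.

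Section 2 recalls mini-batch mappings and defines their profile and degree. Section 3 describes the structure of multipattern kernels. Section 4 presents the bands, the learning method, and the main theorem. In Section 5, two bandit problems provide lower bounds. All proofs are in the Appendix.

## 2 Mini-batch risk measures and risk-averse dynamic programming

### 2.1 The learning problem

Let $\mathbb V$ be the space of bounded measurable functions on $\mathbb X$, and write $PV=\int V\,dP$. A transition risk mapping $\sigma(P,V)$ is *coherent* if it is convex, monotone, translation equivariant, and positively homogeneous in $V$. It is *law invariant* if it depends only on the law of $V$ under $P$. All mappings below have both properties.

We write $\sigma_hV(z)=\sigma(P_h(z),V)$ and $\sigma_H=0$. The value functions of a Markov policy $\pi$ satisfy
$$
Q_h^\pi=r_h+\sigma_hV_{h+1}^\pi,\qquad V_h^\pi(x)=Q_h^\pi(x,\pi_h(x)).
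$$
The optimal functions $Q_h^\star$ and $V_h^\star$ are obtained by minimizing over actions.

A *mini-batch mapping* has the form
$$
\sigma(P,V)=\mathbb E\,\Psi(V(Y)),\qquad V(Y)=\big(V(Y^1),\dots,V(Y^N)\big),
$$
where the $Y^j$ are independent with law $P$, and $\Psi:\mathbb R^N\to\mathbb R$ is symmetric and coherent. Put $c=N\Psi(1,0,\dots,0)\in[1,N]$. Symmetry and sublinearity give
$$
PU\le\sigma(P,U)\le c\,PU\qquad\text{for }U\ge0. \tag{1}
$$

We use the sampling protocol of [19], with a fixed initial state $x_1$. In episode $k$ the learner follows a policy $\pi_k$. At the pair $z_h^k=(x_h^k,a_h^k)$ it observes the cost and, if $h<H$, a batch $Y_h^k$ of $N$ independent next states. The episode continues from a uniformly chosen member of the batch. The regret is
$$
\operatorname{Regret}(K)=\sum_{k=1}^K\big[V_1^{\pi_k}(x_1)-V_1^\star(x_1)\big].
$$

### 2.2 The profile and the degree

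The *profile* of $\sigma$ is the function $g$ defined by $\sigma(P,\mathbb 1_B)=g(P(B))$. For a mini-batch mapping,
$$
g(u)=\sum_{i=0}^N\binom Ni u^i(1-u)^{N-i}\,\Psi(\underbrace{1,\dots,1}_{i},0,\dots,0).
$$
The values of $\Psi$ in this sum are nondecreasing in $i$, and therefore
$$
g'(u)\ge c(1-u)^{N-1},\qquad u\in[0,1]. \tag{2}
$$
The mapping MAXVAR, with $\Psi=\max$, has the concave profile $1-(1-u)^N$. Its mixtures with the expectation also have concave profiles. So do the mini-batch Average Value at Risk and mean–semideviation, whose profiles are Bernstein polynomials of concave functions. These are all the mini-batch examples in [19].

For $v\in\mathbb R^n$ and $q$ in the unit simplex of $\mathbb R^n$, let $G_v(q)$ be the risk of a variable equal to $v_i$ with probability $q_i$. We assume that each $G_v$ is continuous. The *degree* $\deg\sigma$ is the supremum of the polynomial degrees of the functions $G_v$. It is infinite if one of them is not a polynomial.

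A mini-batch mapping has degree at most $N$. MAXVAR and its nontrivial mixtures with the expectation have degree exactly $N$. The Average Value at Risk at level $\alpha<1$ has the profile $\min(1,u/\alpha)$ and infinite degree. Finite degree is the classical condition for unbiased estimation from a fixed number of samples [10].

## 3 The structure of multipattern Markov decision processes

In a *multipattern model* [19], a known map $\varphi$ sends each pair $z$ to the unit simplex of $\mathbb R^d$. The costs are linear in $\varphi$, and $\sigma_hV=\sum_j\varphi_j\rho_{hj}(V)$ for unknown coherent risk measures $\rho_{hj}$, called patterns. Our structural results and upper bounds use only the consequence
$$
r_h\in\mathcal W,\qquad\sigma_hV\in\mathcal W\quad(V\in\mathbb V),\qquad\text{where }\mathcal W=\operatorname{span}\{\varphi_1,\dots,\varphi_d\}. \tag{3}
$$
We write $P_hV$ for the function $z\mapsto P_h(z)V$.

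**Theorem 1.** *Suppose (3) holds and all laws $P_h(z)$ are atomless. Then, for every positive integer $m\le\deg\sigma$ and all $V_1,\dots,V_m\in\mathbb V$,*
$$
(P_hV_1)(P_hV_2)\cdots(P_hV_m)\in\mathcal W .
$$

**Corollary 2.** *Under the assumptions of Theorem 1:*

1. *The model is a linear MDP in the same features: $P_hV\in\mathcal W$ for all $V\in\mathbb V$.*
2. *If $P_h(\cdot)$ takes more than $d$ distinct values, then $\deg\sigma\le d-1$.*
3. *Let $P_h(z)=\sum_{i=1}^n\phi_i(z)\mu_i$, with linearly independent probability measures $\mu_i$, and let the range of $\phi$ be a subset of the simplex with nonempty relative interior. If $\sigma$ is a mini-batch mapping of batch size and degree $N$, then $\binom{n+N-1}{N}$ patterns are necessary and sufficient to represent $\sigma_h$.*

Thus the two devices of [19] depend on each other. With atomless kernels, a multipattern model can go beyond the aggregation of transitions into $d$ classes only if its risk mapping is polynomial.

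Atoms allow further models. If all transitions lead to the states $0$ and $1$, with probabilities $1-p$ and $p$, then MAXVAR equals
$$
(1-p)^NV(0)+p^NV(1)+\big(1-p^N-(1-p)^N\big)\max\{V(0),V(1)\}.
$$
This is a representation with three patterns, although for $N\ge3$ the polynomial $p$ is not a combination of their weights. One constraint holds on every state space, however. For $p=P_h\mathbb 1_B$, both $g(p)$ and $g(1-p)$ belong to $\mathcal W$. That will be enough to improve the regret.

## 4 The method

From now on, $\sigma$ is a mini-batch mapping, (3) holds, and we are in one of two cases:

- **(a)** The profile $g$ is concave and is not the identity. The kernels are arbitrary, and $m=2$.
- **(b)** The kernels are atomless, and $m$ is an integer with $1\le m\le\deg\sigma$.

We fix $\delta\in(0,1)$ and put $\iota=\ln(4dHK/\delta)$. The constants $C,C_0,C_1,\dots$ depend only on $\Psi$, and $C$ may change from line to line. In case (b) they are bounded by a fixed polynomial in $N$.

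We may assume that $\dim\mathcal W=d$. By John's ellipsoid theorem, we can change the basis of $\mathcal W$ so that
$$
\|w\|\le\sup_z|\varphi(z)^\top w|\le\sqrt d\,\|w\|,\qquad w\in\mathbb R^d. \tag{4}
$$
In particular, $\|\varphi(z)\|\le\sqrt d$.

### 4.1 Confidence bands for a transition probability

Fix a stage $h$ and a measurable set $B\subset\mathbb X$, and let $p=P_h\mathbb 1_B$. In round $k$, a pair $z_k$ is chosen in any manner based on the past, and a batch $Y_k$ is drawn from $P_h(z_k)$. Define
$$
\gamma(u)=\big(1,g(u),g(1-u)\big)\ \text{ in case (a)},\qquad\gamma(u)=(1,u,\dots,u^m)\ \text{ in case (b)}.
$$
By (3) or Theorem 1, $\gamma_j(p(\cdot))=\varphi(\cdot)^\top w_j$ for $j\in[1:m]$, and $\|w_j\|\le1$ by (4). The unknown vector $\psi=(1,w_1,\dots,w_m)$ has dimension $\bar d=md+1$.

For $f=(f^0,\dots,f^m)\in\mathbb R^{m+1}$, write
$$
f(u)=f^\top\gamma(u),\qquad f[z]=\big(f^0,f^1\varphi(z),\dots,f^m\varphi(z)\big).
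$$
Then $f[z]^\top\psi=f(p(z))$. Let $R=C_1d\iota$. A positive definite $\bar d\times\bar d$ matrix $A$ defines the band
$$
I(z;A)=\Big\{u\in[0,1]:\ |f(u)|\le\sqrt R\,\|f[z]\|_{A^{-1}}\ \text{ for all }f\in\mathbb R^{m+1}\Big\}. \tag{5}
$$
If $\psi^\top A\psi\le R$, then $p(z)\in I(z;A)$ for all $z$, by the Cauchy–Schwarz inequality.

The following lemma supplies the powers $(u-\hat u)^j$, or substitutes for them.

**Lemma 3.** *There is $C_0\ge1$ with the following property. For all $\hat u,u^*\in[0,1]$ with $\Delta=|u^*-\hat u|>0$, there are vectors $f_0=(1,0,\dots,0),f_1,\dots,f_m$ such that:*

1. *$f_j(u)^2\le(u-\hat u)f_{j-1}(u)f_j(u)$ for $j\in[1:m]$ and all $u\in[0,1]$ with $|u-\hat u|\le\Delta$;*
2. *$|f_m(u^*)|\ge(\Delta/C_0)^m$;*
3. *$\|f_j\|\le(C_0/\Delta)^N$ for all $j$.*

The band is updated against forecasts $\hat u_k\in[0,1]$ of $p(z_k)$. They come from ordinary online regression, as specified in Lemma 7. Let $e$ be the first coordinate vector of $\mathbb R^{\bar d}$, and let $\eta=1/(C_2\iota)$.

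**Algorithm 1: Confidence bands.** Start with $A_1=\mathbb I$. In round $k$:

1. Round the entries of $A_k+\frac12\mathbb I$ to the nearest multiples of $1/(2\bar d)$, obtaining $\tilde A_k$. Output $I_k(\cdot)=I(\cdot;\tilde A_k)$.
2. Receive $z_k$. Let $u^*$ be a point of $I(z_k;A_k)$ farthest from $\hat u_k$, and let $\Delta_k=|u^*-\hat u_k|$. If the set is empty or $\Delta_k<1/K$, put $A_{k+1}=A_k$ and skip steps 3 and 4.
3. Put $s_k=\Delta_k/(C_0R^{1/(2m)})$. Take $f_0,\dots,f_m$ from Lemma 3, and let $n_j=\|f_j[z_k]\|_{A_k^{-1}}$. For the smallest $j\ge1$ with $n_j\ge s_k^j$, put
$$
\alpha_k=s_kf_{j-1}[z_k]/n_j,\qquad\beta_k=f_j[z_k]/n_j .
$$
4. Observe $y_k=\mathbb 1_B(Y_k^1)$ and set
$$
M_k=\frac{\eta s_k}2\Big[s_k\beta_k\beta_k^\top-(y_k-\hat u_k)\big(\alpha_k\beta_k^\top+\beta_k\alpha_k^\top\big)\Big],
$$
$$
\kappa_k=1-\frac1{e^\top(A_k+M_k)^{-1}e},\qquad A_{k+1}=A_k+M_k+\kappa_kee^\top .
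$$

**Theorem 4.** *For sufficiently large $C_1$ and $C_2$, Algorithm 1 is well defined, and its outputs belong to a deterministic family of at most $\exp(Cd^2\iota)$ bands. With probability at least $1-\delta$, we have $p(z)\in I_k(z)$ for all $z$ and all $k\le K$, and*
$$
\sum_{k=1}^K\big(\operatorname{diam}I_k(z_k)\big)^2\le C\,d^{1+1/m}\iota^3 .
$$

For the usual confidence ellipsoids [1], the corresponding bound is $\widetilde{\mathcal O}(d^2)$.

### 4.2 The two-phase $Q$-learning algorithm

The first phase finds a coarse approximation of $V^\star$ by exploration of the kind used in [20]. The second phase splits each value function into a fixed reference and a small remainder, as in [22]. The bands estimate the risk of the reference. The remainder is estimated by ridge regression, with weights of the kind introduced in [23].

Each phase uses only its own data and numbers its episodes from $1$. Given reference functions $V^0_{h+1}$, variance bounds $v_h:\mathbb X\to(0,\infty)$, and a number $L$, put $\varphi_h^k=\varphi(z_h^k)$, $\Sigma_h^1=H^{-2}\mathbb I$, and
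$$
\omega_h^k=1\big/\max\big\{v_h(x_h^k),\,H\sqrt L\,\|\varphi_h^k\|_{(\Sigma_h^k)^{-1}}\big\},\qquad\Sigma_h^{k+1}=\Sigma_h^k+\omega_h^k\varphi_h^k(\varphi_h^k)^\top .
$$
The regression estimate and its bonus are
$$
T_h^kV(z)=\varphi(z)^\top(\Sigma_h^k)^{-1}\sum_{\tau<k}\omega_h^\tau\varphi_h^\tau\Big[r_h(z_h^\tau)+\Psi\big(V(Y_h^\tau)\big)-\Psi\big(V_{h+1}^0(Y_h^\tau)\big)\Big],
$$
$$
b_h^k(z)=20\sqrt L\,\|\varphi(z)\|_{(\Sigma_h^k)^{-1}} .
$$
At $h=H$ the terms with $\Psi$ are omitted. All functions with index $H+1$ are zero. Finally, let
$$
\Theta=\sum_{h=0}^{H-1}c^{h/2},\qquad J=\lceil\Theta^2d^2\rceil .
$$

**Algorithm 2: Two-phase risk-averse $Q$-learning.**

*Phase I.* Use $V^0=0$, $v_h=H^2$, and $L=C_3d^2\iota$. In episode $k$, compute for $h=H,\dots,1$
$$
\underline V_h^k=\min_a\operatorname{Proj}_{[0,H]}\big(T_h^k\underline V_{h+1}^k-b_h^k\big),
$$
$$
W_h^k=\operatorname{Proj}_{[0,H]}\big(T_h^kU_{h+1}^k-T_h^k0+4b_h^k\big),\qquad U_h^k=\max_aW_h^k .
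$$
If $U_1^k(x_1)>1/(HJ^2)$, play the actions maximizing $W_h^k$. Otherwise freeze $\underline V_h=\underline V_h^k$ and $U_h=U_h^k$, put $\overline V_h=\min(H,\underline V_h+U_h)$, and pass to Phase II.

*Phase II.* Use
$$
V_{h+1}^0=J^{-1}\lfloor J\underline V_{h+1}\rfloor,\qquad v_h=2J^{-2}+2HU_h,\qquad L=C_3JHd^2\iota .
$$
For each $h<H$ and $i\in[1:JH]$, run Algorithm 1 for the set $\{\underline V_{h+1}\ge i/J\}$, with $\delta/(10JH^2)$ in place of $\delta$. Denote its bands by $I_{h,i}^k$.

Let $\underline\sigma_h^k(z)$ be the risk of a variable on $\{0,1/J,\dots,H\}$ that is at least $i/J$ with probability $\max_{i'\ge i}\min I_{h,i'}^k(z)$. Here $\min\emptyset=0$ and $\underline\sigma_H^k=0$. In episode $k$, compute for $h=H,\dots,1$
$$
Q_h^k=\underline\sigma_h^k+T_h^kV_{h+1}^k-b_h^k,\qquad V_h^k=\operatorname{Proj}_{[\underline V_h,\overline V_h]}\min_aQ_h^k,
$$
and play the actions minimizing $Q_h^k$.

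### 4.3 The convergence mechanism

We first explain the gain informally, in case (b). A confidence ellipsoid loses a factor of order $\sqrt d$ on every linear function of $\psi$. By Theorem 1, $(p(z)-\hat u)^m$ is such a function. Bounding it and taking the $m$th root reduces the loss to $d^{1/(2m)}$.

For this to help, the ellipsoid must be very thin in the direction of $(p(z)-\hat u)^m$. Regression on noisy observations of $p^m$ does not make it so. The update in Algorithm 1 satisfies
$$
\psi^\top M_k\psi=\frac\eta2(\alpha_k^\top\psi)^2\Big[\big(y_k-p(z_k)\big)^2-\big(y_k-\hat u_k\big)^2\Big].
$$
The bracket is the statistic used in online-to-confidence-set conversions [2]. Its conditional mean is nonpositive for the true model, and it stays so under any predictable nonnegative weight. Our weight is proportional to $(p(z_k)-\hat u_k)^{2j-2}$, so remote candidates are penalized heavily. Because the powers of $p$ are linear in $\psi$, the weighted statistic is still a quadratic form, and a determinant can measure its progress.

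**Theorem 5.** *In cases (a) and (b), for sufficiently large $C_1,C_2,C_3$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$
\operatorname{Regret}(K)\le C\,H\Theta\,d^{\frac12+\frac1{2m}}\sqrt{K\iota^3}+C\,H^5\Theta^{12}d^{11}\iota^2 .
$$

The bound does not depend on the sizes of $\mathbb X$ and $\mathbb A$. Case (a) includes finite state spaces and all risk-averse mini-batch examples of [19]. There the exponent of $d$ in the leading term falls from $3/2$ to $3/4$. The factor $\Theta$ also replaces the factor $\sum_{h=0}^{H-1}c^h$ of [19]; such a square-root saving is known in related models [5, 7, 21].

Unlike [19], we fix the initial state. The additive term is large, and we have not tried to optimize it. The proof requires (3) to hold exactly. Deterministic costs, also assumed in the regret theorem of [19], are essential, since noisy linear costs would contain the linear bandit problem.

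## 5 Application to bandit problems: lower bounds

Two standard bandit constructions [13] show how Theorem 5 compares with what is possible.

**Proposition 6.** *Let $H=2$, $d\ge4$, and $K\ge d^2$. Both statements hold for finite state spaces and also for atomless kernels.*

1. *For every mini-batch mapping and every learning method, some multipattern model with $d$ features has $\mathbb E\operatorname{Regret}(K)\ge c\sqrt{dK}/(100N)$.*
2. *If $\Psi$ is the arithmetic mean, then for every learning method some such model has $\mathbb E\operatorname{Regret}(K)\ge d\sqrt K/(250N)$.*

Take $H=2$ and let $K\ge d^{21}$ be polynomial in $d$, so that the additive term of Theorem 5 is negligible up to logarithms. The minimax regret is at least of order $d\sqrt K$ for the expectation. For each mapping in case (a), however mild its risk aversion, it is $\widetilde{\mathcal O}(d^{3/4}\sqrt K)$.

For MAXVAR with $N=\lceil\ln d\rceil$ and atomless kernels, the upper and lower bounds agree up to logarithms. The minimax regret is then $\widetilde\Theta(\sqrt{dK})$, the rate of a bandit with only $d$ arms.

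For a fixed $m\ge2$, we have located the exponent of $d$ only within $[\frac12,\frac12+\frac1{2m}]$. Its exact value remains open.

## Appendix A. Analysis of multipattern kernels

We use the theorem of Dvoretzky, Wald, and Wolfowitz [8]. For finitely many atomless probability measures $P_i$ and a measurable map $\xi$ from $\mathbb X$ to the unit simplex of $\mathbb R^n$, there is a measurable partition $B_1,\dots,B_n$ with $P_i(B_j)=P_i\xi_j$ for all $i,j$. The differentiation step below is familiar from the theory of ridge functions [16].

*Proof of Theorem 1.* A function $F$ belongs to $\mathcal W$ if and only if $\sum_i\lambda_iF(z_i)=0$ for every finite relation $\sum_i\lambda_i\varphi(z_i)=0$. Fix such a relation and put $P_i=P_h(z_i)$.

Given $\xi$ and $v\in\mathbb R^n$, take the partition above and apply (3) to $\sum_jv_j\mathbb 1_{B_j}$. This gives $\sum_i\lambda_iG_v(P_i\xi)=0$. Choose $\xi(x)=q+tV(x)u$, where $V\in\mathbb V$ and $\sum_ju_j=0$. For $q$ in a compact subset of the relative interior of the simplex, and for small $|t|$, we obtain
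$$
\sum_i\lambda_iG_v\big(q+t(P_iV)u\big)=0 .
$$
Integrate against a smooth function $\zeta(q)$ with compact support in that interior, and move the translations onto $\zeta$. Differentiating $m$ times at $t=0$ yields
$$
\Big(\sum_i\lambda_i(P_iV)^m\Big)\int G_v(q)\,\partial_u^m\zeta(q)\,dq=0 .
$$
Suppose the first factor is nonzero. Then every $m$th directional derivative of every $G_v$ vanishes as a distribution. By polarization, all derivatives of order $m$ vanish. Hence $\deg\sigma<m$, a contradiction.

Therefore $(P_hV)^m\in\mathcal W$. Polarization in $V$ gives the assertion. ∎

*Proof of Corollary 2.* The first statement is the case $m=1$.

For the second, take $d+1$ distinct laws. Since $\mathbb V$ is not a finite union of proper subspaces, some $V$ has pairwise distinct expectations under them. The functions $(P_hV)^j$, $0\le j\le d$, are then linearly independent. If $\deg\sigma\ge d$, they all lie in $\mathcal W$, the constant because $1=\sigma_h1$. This is impossible.

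For the third, choose $V_j$ such that $\mu_iV_j$ is $1$ for $i=j$ and $0$ otherwise. Then $\phi_j=P_hV_j$, so $\mathcal W$ contains all monomials of degree $N$ in $\phi$. These are linearly independent, and there are $\binom{n+N-1}N$ of them.

Conversely, expand the product measure $P_h(z)^{\otimes N}$. The weights $\binom N\nu\phi^\nu$, $|\nu|=N$, lie in a simplex. The pattern with index $\nu$ is the expectation of $\Psi(V(Y))$ when $\nu_i$ members of the batch are drawn from $\mu_i$. It is coherent. ∎

## Appendix B. Analysis of the confidence bands

Put $\ell(u)=\frac12\big(1+g(u)-g(1-u)\big)$ in case (a), and $\ell(u)=u$ in case (b). The function $\ell$ maps $[0,1]$ onto itself. By (2), there are constants with $0<\ell_-\le\ell'\le\ell_+$ on $[0,1]$.

*Proof of Lemma 3.* In case (b), take $f_j(u)=(u-\hat u)^j$ and $C_0=2$.

In case (a), take $f_1(u)=(\ell(u)-\ell(\hat u))/\ell_+$. On $[0,1]$,
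$$
f_1(u)^2\le(u-\hat u)f_1(u),\qquad(u-\hat u)f_1(u)\ge\frac{\ell_-}{\ell_+}(u-\hat u)^2 . \tag{6}
$$
Consider the following combination of the components of $\gamma$:
$$
\Phi(u)=g'(1-\hat u)\big[g(\hat u)-g(u)\big]+g'(\hat u)\big[g(1-\hat u)-g(1-u)\big].
$$
It satisfies $\Phi(\hat u)=\Phi'(\hat u)=0$ and
$$
\Phi''(u)=-g'(1-\hat u)g''(u)-g'(\hat u)g''(1-u).
$$
Both terms are nonnegative on $[0,1]$. Hence $\max_{[0,1]}\Phi''\ge\ell_-\max_{[0,1]}|g''|>0$.

Let $\mu$ be the maximum of $|\Phi''|$ on the real interval $[\hat u-\Delta,\hat u+\Delta]$. All norms on polynomials of degree at most $N-2$ are equivalent. Applied to $t\mapsto\Phi''(\hat u+t(u^*-\hat u))$, this gives $\mu\ge\Delta^{N-2}/C$ and
$$
\Phi(u^*)=\Delta^2\int_0^1(1-t)\,\big|\Phi''\big(\hat u+t(u^*-\hat u)\big)\big|\,dt\ge\mu\Delta^2/C .
$$
Put $f_2=\ell_-\Phi/(\ell_+\mu)$. The last two estimates give properties 2 and 3. For $u\in[0,1]$ with $|u-\hat u|\le\Delta$, Taylor's formula and (6) give $0\le f_2(u)\le(u-\hat u)f_1(u)$. Together with (6), this proves property 1. ∎

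We shall use Hoeffding's lemma combined with Ville's inequality. Let $\varepsilon_k$ be martingale differences, each conditionally confined to an interval of length $1$, and let $\lambda_k$ be predictable. With probability at least $1-e^{-\iota}$,
$$
\sum_{\tau\le k}\lambda_\tau\varepsilon_\tau\le\frac18\sum_{\tau\le k}\lambda_\tau^2+\iota\qquad\text{for all }k. \tag{7}
$$

**Lemma 7.** *There are forecasts $\hat u_k\in[0,1]$, determined by the past and $z_k$, such that $\sum_{k\le K}(p(z_k)-\hat u_k)^2\le Cd\iota$ with probability at least $1-e^{-\iota}$.*

*Proof.* In case (a), let $o_k=\frac12\big[1+\Psi(\mathbb 1_B(Y_k))-\Psi(\mathbb 1_{B^c}(Y_k))\big]$. In case (b), let $o_k=\mathbb 1_B(Y_k^1)$. Then $o_k\in[0,1]$, and its conditional mean is $\bar o_k=\ell(p(z_k))=\varphi(z_k)^\top w$ with $\|w\|\le1$.

Let $\hat o_k$ be the Vovk–Azoury–Warmuth forecast of $o_k$, clipped to $[0,1]$. By [4, Thm. 11.8], on every sample path,
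$$
\sum_k(\hat o_k-o_k)^2-\sum_k(\bar o_k-o_k)^2\le1+d\ln(1+K).
$$
The left side equals $\sum_k(\hat o_k-\bar o_k)^2-2\sum_k(\hat o_k-\bar o_k)(o_k-\bar o_k)$. Inequality (7) with $\lambda_k=2(\hat o_k-\bar o_k)$ gives $\sum_k(\hat o_k-\bar o_k)^2\le Cd\iota$. Take $\hat u_k=\ell^{-1}(\hat o_k)$. ∎

*Proof of Theorem 4.* In skipped rounds, set $s_k,\alpha_k,\beta_k,M_k,\kappa_k$ equal to zero. Write
$$
t_k=p(z_k)-\hat u_k,\qquad\varepsilon_k=\mathbb 1_B(Y_k^1)-p(z_k),\qquad\xi_k=t_k+\varepsilon_k\in[-1,1].
$$

*Step 1: One update.* Suppose $A_k\succ0$ and $e^\top A_k^{-1}e=1$, as is true for $k=1$. Consider a round that is not skipped. Since $u^*\in I(z_k;A_k)$, Lemma 3 gives
$$
n_m\ge|f_m(u^*)|/\sqrt R\ge s_k^m .
$$
So the index $j$ in step 3 exists. Its minimality and $n_0=1$ give $n_{j-1}\le s_k^{j-1}$. Also $s_k\le1$.

Let $\bar e,\bar\alpha,\bar\beta$ be the images of $e,\alpha_k,\beta_k$ under $A_k^{-1/2}$, and let $\bar M=A_k^{-1/2}M_kA_k^{-1/2}$. Then
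$$
\|\bar e\|=\|\bar\beta\|=1,\qquad\|\bar\alpha\|\le1,\qquad\|\bar M\|_F\le\tfrac32\eta s_k\le\tfrac12 .
$$
Thus $A_k+M_k\succ0$, and $\varrho=\bar e^\top(\mathbb I+\bar M)^{-1}\bar e$ lies in $[\frac23,2]$.

We have $\kappa_k=1-1/\varrho$, so $1+\kappa_k\varrho=\varrho>0$. The rank-one update formulas give
$$
A_{k+1}\succ0,\qquad e^\top A_{k+1}^{-1}e=1,\qquad\det A_{k+1}=\varrho\det(A_k+M_k).
$$
In particular, the algorithm is well defined.

Put $\nu_k=\langle\bar e,\bar\alpha\rangle\langle\bar e,\bar\beta\rangle$ and $\nu_k'=\langle\bar\alpha,\bar\beta\rangle$. Both are predictable and lie in $[-1,1]$. Expanding the inverse gives $\kappa_k=-\bar e^\top\bar M\bar e+\mathcal O(\eta^2s_k^2)$, and hence
$$
\kappa_k\le\eta s_k\nu_k\xi_k+C\eta^2s_k^2 . \tag{8}
$$
The inequalities $\ln\varrho\ge\kappa_k$ and $\ln\det(\mathbb I+\bar M)\ge\operatorname{tr}\bar M-\|\bar M\|_F^2$ give
$$
\ln\frac{\det A_{k+1}}{\det A_k}\ge\frac\eta2s_k^2-\eta s_k\nu_k'\xi_k+\kappa_k-C\eta^2s_k^2 . \tag{9}
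$$
The constants in (8) and (9) are absolute.

*Step 2: A deterministic bound.* In a round with an update, $\Delta_k\ge1/K$ and $n_j\ge s_k^m$. Lemma 3 and (4) bound $\|\alpha_k\|$ and $\|\beta_k\|$ by $\sqrt{dR}\,(C_0K)^{2N}$. Therefore
$$
\|A_k\|\le\Lambda:=3dR(C_0K)^{5N},\qquad k\le K+1 .
$$
It follows that the rounded matrices range over a fixed set of size at most $\exp(Cd^2\iota)$. They satisfy $A_k\preceq\tilde A_k\preceq A_k+\mathbb I$.

*Step 3: The good event.* Assume the conclusion of Lemma 7, and assume (7) for the three predictable sequences
$$
\eta s_k\nu_k,\qquad\eta s_k\nu_k',\qquad-\frac4Rs_k(\alpha_k^\top\psi)(\beta_k^\top\psi).
$$
These events hold together with probability at least $1-4e^{-\iota}\ge1-\delta$.

Let $S_k=\sum_{\tau\le k}s_\tau^2$ and $\mathcal K_k=\sum_{\tau\le k}\kappa_\tau$. Sum (8) and (9), using (7), Lemma 7, and $\eta s_\tau|t_\tau|\le\frac12(\eta^2s_\tau^2+t_\tau^2)$. We obtain
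$$
\mathcal K_k\le R_0+C'\eta^2S_k,\qquad\frac\eta2S_k\le\bar d\ln\Lambda+R_0-\mathcal K_k+C'\eta^2S_k . \tag{10}
$$
Here $C'\ge1$ is absolute, and $R_0\le Cd\iota$ does not depend on $C_1$ or $C_2$.

Take $C_2\ge8C'$. Since $\ln\Lambda$ grows only logarithmically in $C_1$, we can choose $C_1$ so that
$$
\bar d\ln\Lambda+R_0+\|\psi\|^2\le R/4 . \tag{11}
$$

*Step 4: Induction.* Let $\chi_k=\psi^\top A_k\psi$. We prove that $\chi_k\le3R/4$ for all $k\le K+1$. For $k=1$ this follows from (11).

Suppose it holds for all $\tau\le k$. Then $p(z_\tau)\in I(z_\tau;A_\tau)$, so $|t_\tau|\le\Delta_\tau$. Property 1 of Lemma 3 gives
$$
s_\tau(\beta_\tau^\top\psi)^2\le t_\tau(\alpha_\tau^\top\psi)(\beta_\tau^\top\psi).
$$
Consequently,
$$
\psi^\top M_\tau\psi\le-\frac\eta2s_\tau^2(\beta_\tau^\top\psi)^2-\eta s_\tau\varepsilon_\tau(\alpha_\tau^\top\psi)(\beta_\tau^\top\psi).
$$
Multiply by $4/(\eta R)$, sum, and apply (7) to the third sequence. Since $(\alpha_\tau^\top\psi)^2\le\chi_\tau\le R$, the negative terms absorb the quadratic term of (7). Hence $\sum_{\tau\le k}\psi^\top M_\tau\psi\le\eta R\iota/4\le R/4$, and
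$$
0\le\chi_{k+1}\le\|\psi\|^2+\mathcal K_k+R/4 . \tag{12}
$$
In particular, $-\mathcal K_k\le\|\psi\|^2+R/4$. Substituting this in the second inequality of (10), and using (11) and $C'\eta\le1/8$, we get
$$
\eta S_k\le2R . \tag{13}
$$
The first inequality of (10), with (11)–(13), now gives $\chi_{k+1}\le R/2+2C'\eta R\le3R/4$. This closes the induction.

*Step 5: Conclusion.* We have $\psi^\top\tilde A_k\psi\le\chi_k+\|\psi\|^2\le R$, so $p(z)\in I_k(z)$ for all $z$. Since $I_k(z)\subset I(z;A_k)$, we also have $\operatorname{diam}I_k(z_k)\le2\Delta_k$. By (13),
$$
\sum_{k\le K}\Delta_k^2\le\frac1K+C_0^2R^{1/m}S_K\le1+\frac{2C_0^2R^{1+1/m}}\eta\le Cd^{1+1/m}\iota^3 .\qquad∎
$$

## Appendix C. Regret analysis

We may assume $K\ge CH^4\Theta^{12}d^{11}\iota^2$, because otherwise Theorem 5 follows from $\operatorname{Regret}(K)\le HK$. Then $J\le K$, $L\le K$, and $v_h\ge1/K$ in both phases.

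Fix a phase and a stage $h$. Let $\mathcal V$ be the class of all functions of the forms that Algorithm 2 can supply to $T_h^k$ in that phase. They take values in $[0,H]$. In Phase II they lie between $\underline V_{h+1}$ and $\overline V_{h+1}$.

Such a function is specified by a regression vector, a bonus matrix, and, in Phase II, $JH$ bands. The vector and the matrix have norms polynomial in $dHK$, and the function depends on them in a Hölder continuous way; see [12, Lem. D.6]. The bands are counted by Theorem 4. For large $C_3$, the class $\mathcal V$ therefore contains a $1/K$-net, in the supremum norm, with at most $e^{L/2}$ elements.

Write $F_V(Y)=\Psi(V(Y))-\Psi(V_{h+1}^0(Y))$.

**Lemma 8.** *Suppose $\mathbb E[F_V(Y)^2\mid z]\le v_h(x)$ for all $V\in\mathcal V$ and $z=(x,a)$. With probability at least $1-e^{-L}$, for all $k\le K$ and $V\in\mathcal V$,*
$$
\big|T_h^kV-(r_h+\sigma_hV-\sigma_hV_{h+1}^0)\big|\le b_h^k . \tag{14}
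$$
*On every sample path and for all $n\le K$,*
$$
\sum_{k\le n}\min\{H,b_h^k(z_h^k)\}\le C\Big(Ld\iota\sum_{k\le n}v_h(x_h^k)\Big)^{1/2}+CHLd\iota . \tag{15}
$$

*Proof.* We omit the index $h$. By (3) and (4), the function estimated in (14) is $\varphi^\top w$ with $\|w\|\le2H$. Regularization thus contributes at most $2$ to the error of the coefficients in the norm $\|\cdot\|_{\Sigma^k}$.

The noise contributes $\|Z\|_{(\Sigma^k)^{-1}}$, where $Z=\sum_{\tau<k}\omega^\tau\varphi^\tau\varepsilon^\tau$ and $\varepsilon^\tau$ is the centered value of $F_V(Y^\tau)$. Replacing $V$ by an element of the net changes this norm by at most $(2/K)(\sum_\tau\omega^\tau)^{1/2}\le2$.

We have $H^{-2}\mathbb I\preceq\Sigma^k\preceq2dK^2\mathbb I$. Take a net $\mathcal U$ of mesh $1/(4K\sqrt d)$ in the Euclidean ball of radius $H$, with $|\mathcal U|\le e^{L/2}$. Then
$$
\|Z\|_{(\Sigma^k)^{-1}}\le2\max\{u^\top Z:\ u\in\mathcal U,\ \|u\|_{\Sigma^k}\le2\}.
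$$
For fixed $u$ and $V$, consider the martingale with increments
$$
\omega^\tau(u^\top\varphi^\tau)\,\varepsilon^\tau\,\mathbb 1\{\|u\|_{\Sigma^{\tau+1}}\le2\}.
$$
The matrix $\Sigma^{\tau+1}$ is known before $Y^\tau$ is drawn. By the definition of $\omega^\tau$, the increments are bounded by $4/\sqrt L$, and their conditional variances sum to at most $4$. By Freedman's inequality [9], the martingale ever exceeds $8\sqrt L$ with probability at most $e^{-2L}$. A union bound over both nets proves (14), since $16\sqrt L+4\le20\sqrt L$.

For (15), let $\lambda_k=\omega^k\|\varphi^k\|^2_{(\Sigma^k)^{-1}}$. Then
$$
\sum_{k\le n}\min(1,\lambda_k)\le2\ln\frac{\det\Sigma^{n+1}}{\det\Sigma^1}\le Cd\iota .
$$
Rounds with $\lambda_k>1$ contribute at most $CHd\iota$. In the other rounds,
$$
\|\varphi^k\|_{(\Sigma^k)^{-1}}\le\sqrt{\lambda_kv(x^k)}+H\sqrt L\,\lambda_k .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

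Let $\mathbb E_k$ denote expectation given the episodes before $k$. For adapted variables $X_k\in[0,\bar X]$, the exponential supermartingale bound shows that each of the inequalities
$$
\sum_{k\le n}\mathbb E_kX_k\le2\sum_{k\le n}X_k+C\bar X\iota,\qquad\sum_{k\le n}X_k\le2\sum_{k\le n}\mathbb E_kX_k+C\bar X\iota \tag{16}
$$
holds for all $n$ with probability at least $1-\delta/(10H)$.

At each stage we use (16) four times and Lemma 8 twice. We use Theorem 4 for fewer than $JH^2$ sets. The total failure probability is below $\delta$, and we work on the complementary event. Phase II is analyzed conditionally on the outcome of Phase I.

**Lemma 9.** *Phase I lasts at most $CH^4\Theta^4J^4d^3\iota^2$ episodes. Its output satisfies, for all $h$, $x$, $a$, and all policies $\pi$,*
$$
\underline V_h\le V_h^\star\le\overline V_h,\qquad\sigma_hU_{h+1}(x,a)\le U_h(x),\qquad\mathbb E^\pi U_h(x_h)\le\frac1{HJ^2}.
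$$

*Proof.* The variance assumption of Lemma 8 is trivial in Phase I. Applying (14) to $U_{h+1}^k$ and to $0$ gives
$$
\min\{H,\sigma_hU_{h+1}^k+2b_h^k\}\le W_h^k\le\sigma_hU_{h+1}^k+6\min\{H,b_h^k\}. \tag{17}
$$
Suppose $0\le V_{h+1}^\star-\underline V_{h+1}^k\le U_{h+1}^k$. By (14), monotonicity, and subadditivity,
$$
0\le Q_h^\star-\operatorname{Proj}_{[0,H]}\big(T_h^k\underline V_{h+1}^k-b_h^k\big)\le\min\{H,\sigma_hU_{h+1}^k+2b_h^k\}\le W_h^k .
$$
Backward induction proves the first assertion. The second follows from (17), because $\sigma_hU_{h+1}\le H$. The third follows from the second, the lower bound in (1), and the stopping rule.

Suppose $n$ episodes are played in Phase I. Iterate the upper bound in (17) along the played policies, and use (1), (16), and (15):
$$
\frac n{HJ^2}\le6\sum_hc^{h-1}\sum_{k\le n}\mathbb E_k\min\{H,b_h^k(z_h^k)\}\le CH\Theta^2\Big(\sqrt{d^3\iota^2n}+d^3\iota^2\Big).
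$$
Solving for $n$ gives the stated length. ∎

*Proof of Theorem 5.* By Lemma 9, Phase I contributes at most $CH^5\Theta^{12}d^{11}\iota^2$ to the regret. We turn to Phase II.

*The remainder.* For $V\in\mathcal V$ we have $0\le V-V_{h+1}^0\le U_{h+1}+1/J$. Hence $0\le F_V(Y)\le\Psi(U_{h+1}(Y))+1/J$, and Lemma 9 gives
$$
\mathbb E[F_V(Y)^2\mid z]\le2J^{-2}+2H\sigma_hU_{h+1}(z)\le v_h(x).
$$
Thus Lemma 8 applies.

Moreover, $\mathbb E_kv_h(x_h^k)\le4/J^2$, so (16) gives $\sum_kv_h(x_h^k)\le8K/J^2+CH^2\iota$. Put $E_h^k=\min\{H,2b_h^k\}$. By (15) and (16),
$$
\sum_k\mathbb E_kE_h^k(z_h^k)\le C\iota\sqrt{Hd^3K/J}+CJH^2d^3\iota^2 . \tag{18}
$$

*The reference.* Let $p_i(z)$ be the probability of $\{\underline V_{h+1}\ge i/J\}$ under $P_h(z)$, and let $\underline p_i(z)=\max_{i'\ge i}\min I_{h,i'}^k(z)$. Since $p_i$ is nonincreasing in $i$ and lies in its band,
$$
0\le p_i-\underline p_i\le\operatorname{diam}I_{h,i}^k .
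$$
Realize the two laws with these tail probabilities as monotone functions of one uniform variable. Monotonicity, subadditivity, and (1) give
$$
0\le\sigma_hV_{h+1}^0-\underline\sigma_h^k\le D_h^k:=\frac cJ\sum_{i=1}^{JH}\operatorname{diam}I_{h,i}^k . \tag{19}
$$
Set $D_H^k=0$. By Jensen's inequality, Theorem 4, and (16),
$$
\sum_k\mathbb E_k\big[D_h^k(z_h^k)^2\big]\le CH^2d^{1+1/m}\iota^3 . \tag{20}
$$

*The recursion.* Combining (14) and (19), we obtain
$$
r_h+\sigma_hV_{h+1}^k-D_h^k-2b_h^k\le Q_h^k\le r_h+\sigma_hV_{h+1}^k .
$$
Backward induction and Lemma 9 give $\min_aQ_h^k\le V_h^k\le V_h^\star$. The gap $G_h^k=V_h^{\pi_k}-V_h^k$ therefore lies in $[0,H]$, and $G_1^k(x_1)$ bounds the regret of episode $k$. At $z=(x,\pi_{k,h}(x))$, subadditivity gives
$$
G_h^k(x)\le D_h^k(z)+E_h^k(z)+\sigma_hG_{h+1}^k(z). \tag{21}
$$

Let $\mathcal R_h$ be the composition of the first $h-1$ transition risk mappings along $\pi_k$, evaluated at $x_1$. It is coherent. By (1), $\mathcal R_h(F)\le c^{h-1}\mathbb E_kF(z_h^k)$ for $F\ge0$. Applying this to $F\le t/2+F^2/(2t)$ and minimizing over $t>0$ also gives
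$$
\mathcal R_h(F)\le\big(c^{h-1}\mathbb E_k[F(z_h^k)^2]\big)^{1/2}.
$$
Iterate (21), using the second estimate for $D_h^k$ and the first for $E_h^k$. After summing over $k$,
$$
\sum_kG_1^k(x_1)\le\sum_hc^{(h-1)/2}\Big(K\sum_k\mathbb E_k\big[D_h^k(z_h^k)^2\big]\Big)^{1/2}+\sum_hc^{h-1}\sum_k\mathbb E_kE_h^k(z_h^k).
$$
By (20), the first term is at most $CH\Theta\,d^{\frac12+\frac1{2m}}\sqrt{K\iota^3}$. By (18), the choice of $J$, and $\sum_hc^{h-1}\le\Theta^2$, the second is at most
$$
C\Theta\iota\sqrt{HdK}+C\Theta^4H^2d^5\iota^2 .
$$
Adding the contribution of Phase I proves the theorem. ∎

## Appendix D. Analysis of the bandit problems

*Proof of Proposition 6.* Let $\mathbb X=\{x_1\}\cup B_0\cup B_1$, where $B_0$ and $B_1$ are two singletons or two disjoint intervals. Let $\mu_p$ be the mixture of the uniform laws on $B_0$ and $B_1$, with weight $p$ on $B_1$. Put $r_1=0$ and $r_2=\mathbb 1_{B_1}$. Two features are the indicators of $B_0$ and $B_1$, and transitions from these sets have the law $\mu_0$.

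Take integers $l\ge1$ and $n\ge2$ with $l\cdot n\le d-2$, and let $\mathbb A=[1:n]^l$. The vector $\varphi(x_1,a)$ has weight $1/l$ on each coordinate $(i,a_i)$. For an unknown $\theta\in\mathbb A$, set
$$
P_1(x_1,a)=\mu_{p(a)},\qquad p(a)=\frac1{2N}-\frac\epsilon l\sum_{i=1}^l\mathbb 1\{a_i=\theta_i\},\qquad\epsilon=\frac l{8N}\sqrt{\frac nK}\le\frac1{8N}.
$$
This is a multipattern model if $l=1$ or if $\Psi$ is the mean. The pattern with index $(i,j)$ is $\sigma(\mu_p,\cdot)$ with $p=\frac1{2N}-\epsilon\mathbb 1\{j=\theta_i\}$.

The value of action $a$ is $g(p(a))$. By (2), $g'\ge c/2$ on $[0,1/(2N)]$. Each index $i$ with $a_i\ne\theta_i$ therefore adds at least $c\epsilon/(2l)$ to the regret of an episode.

Fix $i$ and the other components of $\theta$. Let $\mathbb P_j$ be the law of the observations when $\theta_i=j$. Let $\mathbb P_0$ be their law when the $i$th term is deleted from $p(a)$. Denote by $K_j$ the number of episodes with $a_i=j$.

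All the probabilities $p$ involved satisfy $p(1-p)\ge1/(8N)$, and each episode gives $N$ samples. Hence
$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\le8N^2(\epsilon/l)^2\,\mathbb E_{\mathbb P_0}K_j .
$$
By the inequalities of Pinsker and Jensen,
$$
\frac1n\sum_j\mathbb E_{\mathbb P_j}K_j\le\frac Kn+2KN\frac\epsilon l\sqrt{\frac Kn}\le\frac{3K}4 .
$$
Averaging over $\theta$ and summing over $i$, we find that the expected regret is at least
$$
\frac{c\epsilon K}8=\frac{c\,l\sqrt{nK}}{64N}.
$$
The first statement follows with $l=1$ and $n=d-2$. The second follows with $n=2$ and $l=\lfloor d/2\rfloor-1\ge d/5$. ∎
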